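\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\w}{\mathbf w}\newcommand{\z}{\mathbf z}\newcommand{\g}{\mathbf g}
\newcommand{\m}{\mathbf m}\newcommand{\n}{\mathbf n}\newcommand{\s}{\mathbf s}
\newcommand{\x}{\mathbf x}\newcommand{\e}{\mathbf e}\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}\newcommand{\cc}{\mathbf c}\newcommand{\rr}{\mathbf r}
\newcommand{\one}{\mathbf 1}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bmu}{\boldsymbol\mu}\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\E}{\mathbb E}\newcommand{\Av}{\overline{\mathbb E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Convergence and Divergence of\\ Deep Gradient Compression}
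\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Gradient Compression~(DGC) trains large models while communicating about $0.1\%$ of the gradient coordinates. It combines top-K sparsification, memory and momentum with \emph{momentum factor masking}, which erases the momentum of every coordinate that is sent. Existing analyses of memory-based distributed SGD leave this step out. In this paper, we determine the worst-case convergence rate with masking included. Suppose each worker sends a fraction $\delta\le1-\beta$ of the coordinates, where $\beta\ge1/2$ is the momentum scalar. On $L$-smooth problems with initial gap $\Delta$ and evenly spread gradient variance $\sigma^2$, the mean squared gradient norm over $T$ iterations, with batch size $b$ and the best constant learning rate, is of order
$\min\{L\Delta,\frac{1}{1-\beta}(\frac{L\Delta}{\delta T}+\frac{\delta\sigma^2}{b})\}$.
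The upper and lower bounds match up to absolute constants for every number of workers. Hence DGC has an error floor, the floor gets lower as compression gets stronger, and there is no linear speedup. We also give a smooth convex problem on which the loss of DGC tends to infinity from every initialization, on every sample path, under every non-increasing learning rate sequence with infinite sum. Finally, we show that sending the erased momentum removes the floor and restores linear speedup at no communication cost.
\end{abstract}

\section{Introduction}
Training a model on $p$ workers amounts to solving
\begin{align}\label{eq:obj}
\min_{\w\in\mathbb R^d}F(\w):=\frac1p\sum_{k=1}^pF_k(\w),\qquad F_k(\w):=\E_{\zeta\sim\mathcal D_k}f(\w;\zeta),
\end{align}
where $\mathcal D_k$ is the data of the $k$th worker. Distributed SGD~(DSGD) averages one mini-batch gradient from each worker in each iteration. Its appeal is \emph{linear speedup}: at high accuracy, each worker needs only a $1/p$ share of the samples that a single machine would need. Its drawback is that every message has $d$ entries.

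Memory-based DSGD~(M-DSGD) sends only $q\ll d$ entries and keeps the others in a local memory~\citep{aji}. Convergence rates for it were first obtained without momentum~\citep{stich18,alistarh,karimireddy,stich20}. Deep Gradient Compression~\citep{lin} adds momentum, and reaches $q/d=0.001$ on standard benchmarks without losing accuracy. To counter staleness, DGC resets the momentum of a coordinate whenever that coordinate is sent. This momentum factor masking has been reused in later systems, for example in the experiments of \citet{ivkin}.

\citet{zhao} analyze M-DSGD with momentum through a \emph{transformation equation}, which turns it into DSGD with a small perturbation. They write down the masking step and observe that its measured effect on accuracy is small, but their theorems concern the method without it. \citet{shi} point out that DGC still has no convergence theory, and analyze a different form of momentum. To the best of our knowledge, it has remained unknown whether DGC converges~(Table~\ref{tab}).

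\begin{table}[htb]
\centering
\caption{Settings covered by analyses of compressed SGD.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
 & momentum & masking & unbounded gradient\\\hline
\citet{stich18} & - & - & -\\\hline
\citet{zhao}, \citet{shi} & $\surd$ & - & -\\\hline
\citet{stich20} & - & - & $\surd$\\\hline
\citet{fatkhullin} & $\surd$ & - & $\surd$\\\hline
This paper & $\surd$ & $\surd$ & $\surd$\\\hline
\end{tabular}
\end{table}

In this paper, we answer this question. Our contributions are the following:
\begin{itemize}
\item We prove a convergence rate for DGC on smooth non-convex problems, without assuming bounded gradients~(Theorem~\ref{thm:upper}). It has a floor proportional to the variance of the $q$ noisiest coordinates. The main tool is a \emph{reset inequality} that holds for arbitrary data-dependent masks.
\item We prove that the floor is real. On a smooth convex problem, DGC drives the loss to infinity, and decaying the learning rate does not prevent this~(Theorem~\ref{thm:div}).
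\item We determine the worst-case rate of DGC up to absolute constants, jointly in all parameters, including the momentum scalar~(Theorem~\ref{thm:tight}). No choice of constant learning rate, batch size and sparsity level gives linear speedup.
\item We locate the cause. The floor disappears if the erased momentum is added to the message~(Theorem~\ref{thm:flush}). It also disappears if the mask is random and the workers have the same data distribution~(Theorem~\ref{thm:rand}).
\end{itemize}
All proofs are in the appendix.

\section{Preliminary}
We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the coordinate-wise product, $\one$ for the all-ones vector and $w^{(j)}$ for the $j$th coordinate of $\w$. For a momentum scalar $\beta\in(0,1)$ and a message size $q$, we set
\[
\delta=\frac qd,\qquad H=\frac1{1-\beta},\qquad K=\beta H=H-1,\qquad \tau=\max\Big\{H,\frac1\delta\Big\},\qquad h(i)=\sum_{l=0}^{i-1}\beta^l .
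\]

\begin{definition}[smooth function]
$F$ is $L$-smooth if $\nabla F$ is $L$-Lipschitz.
\end{definition}

\begin{definition}[noise profile]
Positive numbers $\sigma_1^2,\dots,\sigma_d^2$ form a noise profile if, for all $\w,k,j$, the $j$th coordinate of $\nabla f(\w;\zeta)$ with $\zeta\sim\mathcal D_k$ has variance at most $\sigma_j^2$. We write $\sigma^2=\sum_j\sigma_j^2$, and $\sigma_{[q]}^2$ for the sum of the $q$ largest $\sigma_j^2$. The profile is \emph{even} if every $\sigma_j^2$ equals $\sigma^2/d$, in which case $\sigma^2_{[q]}=\delta\sigma^2$.
\end{definition}

\begin{definition}[heterogeneity]
The problem has heterogeneity $\chi$ if $\frac1p\sum_k\|\nabla F_k(\w)-\nabla F(\w)\|^2\le\chi^2$ for all $\w$.
\end{definition}

Throughout, $F$ is $L$-smooth, $F(\w_0)-\inf F\le\Delta$, and $\nabla f(\w;\zeta)$ is unbiased for $\nabla F_k(\w)$. The problem has a noise profile and heterogeneity $\chi$, and samples are drawn independently. In all our lower bounds the workers share one data set, so that $\chi=0$.

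\section{Memory-based Distributed SGD with Masking}

\begin{algorithm}[t]
\caption{Deep Gradient Compression}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\w_0$, $\beta$, $q$, batch size $b$, learning rates $\{\eta_t\}$. Set $\g_{-1,k}=\uu_{0,k}=\mathbf 0$ for all $k$.
\FOR{$t=0,1,2,\dots$}
\FOR{each worker $k$ in parallel}
\STATE Let $\bxi_{t,k}$ be the mean of $\nabla f(\w_t;\zeta)$ over $b$ samples from $\mathcal D_k$;
\STATE $\hat\g_{t,k}=\beta\g_{t-1,k}+\bxi_{t,k}$ and $\vv_{t,k}=\uu_{t,k}+\hat\g_{t,k}$;
\STATE Let $\m_{t,k}\in\{0,1\}^d$ mark the $q$ entries of $\vv_{t,k}$ of largest magnitude;
\STATE Send $\m_{t,k}\odot\vv_{t,k}$ and keep $\uu_{t+1,k}=(\one-\m_{t,k})\odot\vv_{t,k}$;
\STATE $\g_{t,k}=(\one-\m_{t,k})\odot\hat\g_{t,k}$; \hfill(momentum factor masking)
\ENDFOR
\STATE $\w_{t+1}=\w_t-\frac{\eta_t}p\sum_k\m_{t,k}\odot\vv_{t,k}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

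Algorithm~\ref{alg} is DGC in the form given by \citet[Section~3.1]{zhao}, with the top-K mask. Ties are broken in favor of the smaller index. We call $\uu_{t,k}$ the memory. As in that formulation, we do not include the gradient clipping and the warm-up epochs of \citet{lin}.

\subsection{Relation to Existing Methods and Analyses}
Replacing the masking line by $\g_{t,k}=\hat\g_{t,k}$ gives the M-DSGD of \citet{zhao}. They prove an $\mathcal O(1/\sqrt T)$ rate for it on smooth problems with bounded stochastic gradients. In that method, every gradient entry eventually contributes $H$ times its value. In DGC, an entry computed in iteration $t$ and sent in iteration $t+i-1$ contributes only $h(i)$ times its value. Under top-K, the waiting time $i$ depends on the entry itself, so the weights are correlated with the noise.

Other analyses of compression with momentum~\citep{zheng,fatkhullin,shi} have no such reset, and neither do the tight analyses of error feedback by \citet{thomsen}. Error floors are known for SGD whose gradient bias is bounded by assumption~\citep{ajalloeian}, and for a scheme whose memory is deliberately decayed~\citep{moayedikia}. For DGC, the size of the bias is what has to be found.

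The idea that a method can fail by giving too little weight to rare large gradients comes from the counterexamples for Adam~\citep{reddi} and signSGD~\citep{karimireddy}. In the second case, memory is the cure. DGC already has memory and sends exact values, and the failure enters through the timing of its messages.

\section{Transformation Equation}\label{sec:trans}
Let the learning rate be a constant $\eta$, and let a missing index $k$ denote the mean over workers. Since $\vv_{t,k}+K\hat\g_{t,k}=\uu_{t,k}+K\g_{t-1,k}+H\bxi_{t,k}$, the auxiliary point $\tilde\z_t=\w_t-\eta(\uu_t+K\g_{t-1})$ of \citet{zhao} satisfies
\begin{align}\label{eq:leak}
\tilde\z_{t+1}=\tilde\z_t-H\eta\,\bxi_t+\frac{K\eta}p\sum_{k=1}^p\m_{t,k}\odot\hat\g_{t,k}.
\end{align}
The last term is the erased momentum. Their analysis tolerates perturbations of order $\eta^2$, whereas this one is of order $\eta$, like the gradient step.

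We therefore correct $\w_t$ only by the memory, as in \citet{stich18}, and obtain
\begin{align}\label{eq:z}
\z_t:=\w_t-\eta\uu_t,\qquad \z_{t+1}=\z_t-\eta\hat\g_t .
\end{align}
The task is now to show that $\hat\g_t$ is a descent direction on average. Write $\bmu_{t,k}=\nabla F_k(\w_t)$ and $\beps_{t,k}=\bxi_{t,k}-\bmu_{t,k}$. We split $\hat\g_{t,k}=\hat\s_{t,k}+\hat\n_{t,k}$ into signal and noise:
\begin{align*}
\hat\s_{t,k}&=\beta\s_{t-1,k}+\bmu_{t,k},&\s_{t,k}&=(\one-\m_{t,k})\odot\hat\s_{t,k},\\
\hat\n_{t,k}&=\beta\n_{t-1,k}+\beps_{t,k},&\n_{t,k}&=(\one-\m_{t,k})\odot\hat\n_{t,k},
\end{align*}
with $\s_{-1,k}=\n_{-1,k}=\mathbf 0$. \citet{stich20} use a similar split for the memory. Let $\Av$ denote the expectation averaged over $0\le t<T$ and $1\le k\le p$, and put
\[
M=\Av\|\bmu_{t,k}\|^2,\qquad S=\Av\|\hat\s_{t,k}\|^2,\qquad U=\Av\|\uu_{t,k}\|^2,\qquad\bar\sigma^2=\sigma^2/b .
\]

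\begin{lemma}\label{lem:basic}
The signal, the noise and the memory satisfy
\begin{itemize}
\item[(a)] $2\Av\ip{\bmu_{t,k}}{\hat\s_{t,k}}\ge M+S/H$ and $S\le H^2M$;
\item[(b)] $\Av\|\m_{t,k}\odot\hat\n_{t,k}\|^2+\frac1H\Av\|\n_{t-1,k}\|^2\le\bar\sigma^2$ and $\Av\|\hat\n_{t,k}\|^2\le H\bar\sigma^2$;
\item[(c)] $U\le8H^2\tau\bar\sigma^2+24\tau^2S$.
\end{itemize}
\end{lemma}

By (a), masking never turns the signal uphill on average. The difficulty is that $\hat\n_{t,k}$ does not have mean zero. The next lemma concerns a single coordinate, and $\nu_t$ plays the role of a partial derivative of $F$ at $\z_t$.

\begin{lemma}[reset inequality]\label{lem:reset}
Let $\{\mathcal F_t\}$ be a filtration and $s>0$. Let $\nu_t,r_t$ be $\mathcal F_t$-measurable and square integrable. Let $\varepsilon_t$ and $m_t\in\{0,1\}$ be $\mathcal F_{t+1}$-measurable, with $\E[\varepsilon_t|\mathcal F_t]=0$ and $\E[\varepsilon_t^2|\mathcal F_t]\le s^2$. Define
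\[
\hat x_t=\beta x_{t-1}+\nu_t+r_t+\varepsilon_t,\qquad x_t=(1-m_t)\hat x_t,\qquad \psi_t=\nu_t-\nu_{t-1},
\]
with $x_{-1}=0$ and $\nu_{-1}=\nu_0$. Then
\[
-\sum_{t<T}\E\,\nu_t\hat x_t\le3\beta^2Hs^2\Big(1+\sum_{t<T}\E\,m_t\Big)+\sum_{t<T}\E\big[2Hr_t^2+H|\psi_t||x_{t-1}|+H^3\psi_t^2\big].
\]
\end{lemma}

The variance is paid once per reset, rather than once per iteration, however the resets are chosen. A worker resets only $q$ coordinates per iteration, and this is why sparsity limits the bias.

\section{Convergence}\label{sec:conv}
The two lemmas give the following rate.

\begin{theorem}[upper bound]\label{thm:upper}
If $T\ge1/\delta$ and $0<\eta\le1/(56H\tau L)$, then DGC satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\w_t)\|^2\le\frac{4\Delta}{\eta T}+\frac{15H^2L\eta\sigma^2}{b}+\frac{48\beta^2H\sigma_{[q]}^2}{b}+6H\chi^2 .
\]
\end{theorem}

With $\eta$ of order $1/\sqrt T$, the first two terms are $\mathcal O(1/\sqrt T)$. For even noise and $\chi=0$, the remainder is a constant times $\beta^2H\delta$ times the mini-batch variance. For $\beta=0.9$ and $\delta=0.001$ we have $\beta^2H\delta\approx0.008$. This suggests why masking does little harm at extreme sparsity. The next theorem shows that the remainder cannot be removed. Below, $c_0$ and $C_0$ are positive absolute constants, which we have not optimized.

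\begin{theorem}[divergence in the convex case]\label{thm:div}
Let $\beta\in(0,1)$, $L,\sigma>0$, $q\ge2000b$ and $d=Nq$ for an integer $N\ge2$. There is a finite data set with convex, $L$-smooth, Lipschitz losses and an even noise profile, such that $F$ has a minimizer and the following holds. For every $p$, every $\w_0$, every non-increasing $\{\eta_t\}$ with $\sum_t\eta_t=\infty$ and every outcome of the sampling, DGC has
\[
F(\w_t)\to\infty,\qquad\text{and}\qquad\|\nabla F(\w_t)\|^2\ge c_0\,\beta^2\,\frac{\delta\sigma^2}b\quad\text{for all large }t .
\]
If $q$ also exceeds a threshold depending only on $\beta$ and $N$, the last bound holds with an extra factor $\min\{H,N\}$.
\end{theorem}

The theorem covers constant, polynomially decaying and stagewise learning rates, and it applies even when $\w_0$ is optimal. For $N\ge H$ and large $q$, it matches the floor of Theorem~\ref{thm:upper} for every $\beta$. The problem is smooth with bounded stochastic gradients, so the guarantee of \citet{zhao} applies to it once the masking line is deleted.

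We now turn to finite horizons. Fix $L,\Delta,\sigma,\beta,b,p,T$ and $\delta=1/N$, and define
\[
\mathcal E=\inf_{\eta\ge0}\ \sup\ \frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\w_t)\|^2 .
\]
Here DGC uses the constant learning rate $\eta$. The supremum is over all $q$ and all problems in dimension $d=Nq$ with parameters $L,\Delta,\sigma$, even noise and $\chi=0$.

\begin{theorem}[tight rate in the non-convex case]\label{thm:tight}
Let $\beta\in[1/2,1)$ and let $N\ge2$ be an integer. Put
\[
\mathcal R=\min\Big\{L\Delta,\ \min\{H,N\}\Big(\frac{L\Delta}{\delta T}+\frac{\delta\sigma^2}b\Big)\Big\}.
\]
Then $\mathcal E\ge c_0\mathcal R$ for every $p$. If $\delta\le1-\beta$, then also $\mathcal E\le C_0\mathcal R$.
\end{theorem}

The lower bound holds for every iterate on every sample path, so returning the best iterate does not help. The product of the two terms in parentheses does not depend on $\delta$. Hence, for $\epsilon^2<c_0L\Delta$, the guarantee $\mathcal E\le\epsilon^2$ requires
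\begin{align}\label{eq:nospeed}
bT\ \ge\ 4c_0^2\min\{H,N\}^2\,\frac{L\Delta\sigma^2}{\epsilon^4}
\end{align}
samples \emph{on each worker}. SGD on one machine needs $\mathcal O(L\Delta\sigma^2/\epsilon^4)$ samples in total for small $\epsilon$~\citep{ghadimi}. Thus, in the worst case, DGC gains at most a constant factor over one machine, whatever the number of workers.

\section{Masking Meets Linear Speedup}
Equation~\eqref{eq:leak} suggests a repair. An erased momentum entry would have contributed $\beta+\beta^2+\dots=K$ times its value in later iterations, and the worker can send this amount at once. We define \emph{flushed DGC} by replacing the message $\m_{t,k}\odot\vv_{t,k}$ with
\[
\m_{t,k}\odot(\vv_{t,k}+K\hat\g_{t,k}).
\]
The mask, both resets and the message size are unchanged.

\begin{theorem}\label{thm:flush}
Let $0<\eta\le1/(56H\tau L)$ and $\gamma=H\eta$. Flushed DGC satisfies
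\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\w_t)\|^2\le\frac{5\Delta}{\gamma T}+\frac{3L\gamma\sigma^2}{pb}+L^2\gamma^2\Big(\frac{42\tau\sigma^2}b+108\tau^2\chi^2\Big).
\]
\end{theorem}

For large $T$, the choice $\gamma=\sqrt{pb\Delta/(L\sigma^2T)}$ gives the rate $\mathcal O(\sqrt{L\Delta\sigma^2/(pbT)})$ of uncompressed DSGD. When $\delta\le1-\beta$ and $\epsilon$ is small, this saves a factor of order $pH^2$ over \eqref{eq:nospeed}. The bound has the usual form for error feedback~\citep{stich20}, because every gradient entry again has weight $H$.

\section{Choice of $\m_{t,k}$}
Without masking, top-K is usually preferred to the random strategy, in which $\m_{t,k}$ marks a uniformly random set of $q$ coordinates, independently of everything else~\citep{stich18,zhao}. With masking, only the random strategy is safe.

\begin{theorem}\label{thm:rand}
If Algorithm~\ref{alg} uses the random strategy, Theorem~\ref{thm:upper} holds without the term $48\beta^2H\sigma_{[q]}^2/b$. In particular, the rate is $\mathcal O(1/\sqrt T)$ when $\chi=0$.
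\end{theorem}

So the divergence in Theorem~\ref{thm:div} needs both a mask that depends on the data and momentum that is thrown away.

\section{Conclusion}
Momentum factor masking changes the long-run behavior of memory-based distributed SGD. With the top-K mask, it creates a floor of order $\beta^2\delta\sigma^2/((1-\beta)b)$ in the sparse regime. This floor is small at extreme sparsity, but it does not decrease with more workers or a smaller learning rate. Flushing the momentum removes it. Our finite-horizon rate is tight for constant learning rates, $\beta\ge1/2$, $\delta\le1-\beta$ and $\chi=0$. We leave open the exact rate for denser messages and the sharpness of the heterogeneity term.

\appendix
\section{Proofs of the Upper Bounds}
Let $\mathcal F_t$ be the history before the samples of iteration $t$ are drawn. Then $\w_t$, $\z_t$, $\uu_{t,k}$, $\n_{t-1,k}$ and $\hat\s_{t,k}$ are $\mathcal F_t$-measurable. By induction on $t$, all vectors below have finite second moments.

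\subsection{Proof of Lemma~\ref{lem:basic}}
We fix a worker, drop its index, and average over workers at the end. Note that $1-\beta^2\ge1/H$.

(a) Since $\hat\s_t-\bmu_t=\beta\s_{t-1}$ and $\|\s_{t-1}\|\le\|\hat\s_{t-1}\|$, where $\hat\s_{-1}=\mathbf 0$, we have
\[
2\ip{\bmu_t}{\hat\s_t}\ge\|\bmu_t\|^2+\|\hat\s_t\|^2-\beta^2\|\hat\s_{t-1}\|^2 .
\]
By convexity, $\|\hat\s_t\|^2\le\beta\|\hat\s_{t-1}\|^2+H\|\bmu_t\|^2$. Summing each inequality over $t$ gives (a).

(b) We have $\E\|\m_t\odot\hat\n_t\|^2+\E\|\n_t\|^2=\E\|\hat\n_t\|^2\le\beta^2\E\|\n_{t-1}\|^2+\bar\sigma^2$. Summing gives the first claim, and induction gives the second.

(c) Let $\hat\e_t=\vv_t+K\hat\n_t$ and $\e_t=(\one-\m_t)\odot\hat\e_t=\uu_{t+1}+K\n_t$, with $\e_{-1}=\mathbf 0$. Then $\hat\e_t=\e_{t-1}+\hat\s_t+H\beps_t$ and $\|\m_t\odot\hat\e_t\|^2=\|\hat\e_t\|^2-\|\e_t\|^2$. Telescoping and Young's inequality give
\begin{align*}
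\Av\|\m_t\odot\hat\e_t\|^2&\le2\Av\ip{\uu_t+K\n_{t-1}}{\hat\s_t}+S+H^2\bar\sigma^2\\
&\le\frac\delta4U+\frac{K^2}H\Av\|\n_{t-1}\|^2+\Big(\frac4\delta+H+1\Big)S+H^2\bar\sigma^2 .
\end{align*}
The mask satisfies
\begin{align}\label{eq:mask}
\E\|\m_t\odot\vv_t\|^2\ge\delta\,\E\|\vv_t\|^2\ge\delta\,\E\|\uu_{t+1}\|^2 .
\end{align}
Since $\uu_0=\mathbf 0$, it follows that $\frac\delta2U\le\Av\|\m_t\odot\hat\e_t\|^2+K^2\Av\|\m_t\odot\hat\n_t\|^2$. Combining these bounds with (b) yields $\frac\delta4U\le2H^2\bar\sigma^2+6\tau S$, which implies (c). \qed

\subsection{Proof of Lemma~\ref{lem:reset}}
Let $\rho=6\beta s^2$, and define the potential
\[
\Phi(\nu,x)=\max_{0\le\theta\le K}J(\theta;\nu,x),\qquad J(\theta;\nu,x)=-\theta\nu x-\frac{\theta^2\nu^2}4+\rho\Big(\theta-\frac{\theta^2}{2K}\Big).
\]
One may think of $\theta$ as the weight that the momentum $x$ will still receive before its reset. We have $\Phi\ge0$ and $\Phi(\nu,0)\le\rho K/2=3\beta^2Hs^2$. Hence
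\[
\Phi(\nu_t,x_t)\le\Phi(\nu_t,\hat x_t)+3\beta^2Hs^2m_t .
\]
The lemma therefore follows by telescoping once we show
\begin{align}\label{eq:drift}
\E[-\nu_t\hat x_t+\Phi(\nu_t,\hat x_t)\,|\,\mathcal F_t]-\Phi(\nu_{t-1},x_{t-1})\le2Hr_t^2+H|\psi_t||x_{t-1}|+H^3\psi_t^2 .
\end{align}
Write $\nu,r,\psi,x$ for $\nu_t,r_t,\psi_t,x_{t-1}$. Let $\bar x=\beta x+\nu+r$, and let $\theta$ maximize $J(\cdot;\nu,\bar x)$ on $[0,K]$.

\emph{Step 1: the noise.} The function $J$ is $\kappa$-strongly concave in its first argument, with $\kappa=\nu^2/2+6s^2/H$. Thus
\[
\Phi(\nu,\bar x+\varepsilon)\le\Phi(\nu,\bar x)+\max_{\vartheta\in\mathbb R}\Big\{-\vartheta\nu\varepsilon-\frac\kappa2(\vartheta-\theta)^2\Big\}=\Phi(\nu,\bar x)-\theta\nu\varepsilon+\frac{\nu^2\varepsilon^2}{2\kappa}.
\]
So the conditional expectation in \eqref{eq:drift} is at most $-\nu\bar x+J(\theta;\nu,\bar x)+\min\{s^2,H\nu^2/12\}$.

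\emph{Step 2: the mean.} Let $\theta'=\beta(1+\theta)$ and $\omega=\theta'-\theta=1-(1+\theta)/H$. Then $\theta\le\theta'\le K$ and $0\le\omega\le1$. Moreover, $\theta'^2-\theta^2\le2(1+\theta)$ and $1-\frac{\theta+\theta'}{2K}\ge\frac12(1-\frac\theta K)=\frac\omega{2\beta}$. The terms containing $x$ cancel in the following expression:
\begin{align*}
-\nu\bar x+J(\theta;\nu,\bar x)-J(\theta';\nu,x)
&=-(1+\theta)(\nu^2+\nu r)+\frac{(\theta'^2-\theta^2)\nu^2}4-\rho\omega\Big(1-\frac{\theta+\theta'}{2K}\Big)\\
&\le-\frac{(1+\theta)\nu^2}2+(1+\theta)|\nu||r|-3s^2\omega^2 .
\end{align*}

\emph{Step 3: the change of $\nu$.} Using $\Phi(\nu-\psi,x)\ge J(\theta';\nu-\psi,x)$ and $\theta'\le1+\theta\le H$, we get
\[
J(\theta';\nu,x)-\Phi(\nu-\psi,x)\le H|\psi||x|+\frac{(1+\theta)H|\nu||\psi|}2+\frac{H^2\psi^2}4 .
\]
Young's inequality gives $(1+\theta)|\nu|(|r|+H|\psi|/2)\le(1+\theta)\nu^2/4+2Hr^2+H^3\psi^2/2$.

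Adding the three steps, the left side of \eqref{eq:drift} exceeds the right side by at most
\[
\min\Big\{s^2,\frac{H\nu^2}{12}\Big\}-\frac{(1+\theta)\nu^2}4-3s^2\omega^2 .
\]
If $1+\theta\ge H/3$, then $(1+\theta)\nu^2/4\ge H\nu^2/12$. Otherwise $\omega>2/3$, and $3s^2\omega^2>s^2$. In both cases the expression is non-positive. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\bnu_t=\nabla F(\z_t)$, $\bpsi_t=\bnu_t-\bnu_{t-1}$ with $\bpsi_0=\mathbf 0$, and $\rr_{t,k}=\bmu_{t,k}-\bnu_t$. Let $\hat\x_{t,k}=\hat\s_{t,k}+2\hat\n_{t,k}$ and $\x_{t,k}=\s_{t,k}+2\n_{t,k}$, so that $2\hat\g_{t,k}=\hat\s_{t,k}+\hat\x_{t,k}$. Put $R=\Av\|\rr_{t,k}\|^2$ and $\Gamma=S+H\bar\sigma^2$. By smoothness, \eqref{eq:z} and Lemma~\ref{lem:basic}(b),
\begin{align}\label{eq:sizes}
R\le L^2\eta^2U+\chi^2,\quad\Av\|\hat\g_{t,k}\|^2\le2\Gamma,\quad\Av\|\bpsi_t\|^2\le2L^2\eta^2\Gamma,\quad\Av\|\x_{t-1,k}\|^2\le8\Gamma .
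\end{align}
Summing the descent inequality along \eqref{eq:z}, with $\z_0=\w_0$, gives
\begin{align}\label{eq:descent}
\frac{2\Delta}{\eta T}\ge\Av\ip{\bnu_t}{\hat\s_{t,k}}+\Av\ip{\bnu_t}{\hat\x_{t,k}}-2L\eta\Gamma .
\end{align}
By Lemma~\ref{lem:basic}(a) and $\ip{\rr}{\hat\s}\le H\|\rr\|^2+\|\hat\s\|^2/(4H)$,
\begin{align}\label{eq:sig}
\Av\ip{\bnu_t}{\hat\s_{t,k}}\ge\frac M2+\frac S{4H}-HR .
\end{align}
Next we apply Lemma~\ref{lem:reset} to each coordinate $j$ of each $\hat\x_{t,k}$, with $s^2=4\sigma_j^2/b$. We have $\sum_j\sigma_j^2m^{(j)}_{t,k}\le\sigma^2_{[q]}$ and $\sigma^2/T\le\delta\sigma^2\le\sigma_{[q]}^2$. By Cauchy--Schwarz and \eqref{eq:sizes}, the two terms containing $\psi_t$ contribute at most $4HL\eta\Gamma+2H^3L^2\eta^2\Gamma\le5HL\eta\Gamma$. Hence
\begin{align}\label{eq:noise}
\Av\ip{\bnu_t}{\hat\x_{t,k}}\ge-\frac{24\beta^2H\sigma^2_{[q]}}b-2HR-5HL\eta\Gamma .
\end{align}
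Substituting \eqref{eq:sig} and \eqref{eq:noise} into \eqref{eq:descent}, we obtain
\[
\frac M2+\frac S{4H}\le\frac{2\Delta}{\eta T}+\frac{24\beta^2H\sigma^2_{[q]}}b+3H\chi^2+3HL^2\eta^2U+7HL\eta\Gamma .
\]
Since $H\tau L\eta\le1/56$, Lemma~\ref{lem:basic}(c) and the definition of $\Gamma$ give
\[
3HL^2\eta^2U\le\frac S{8H}+\frac12H^2L\eta\bar\sigma^2,\qquad7HL\eta\Gamma\le\frac S{8H}+7H^2L\eta\bar\sigma^2 .
\]
The terms in $S$ cancel, and $M\ge\Av\|\nabla F(\w_t)\|^2$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:flush}}
The proof of Lemma~\ref{lem:basic} does not use the update of $\w_t$, so the lemma still holds. The last term of \eqref{eq:leak} is now absent, so $\tilde\z_{t+1}=\tilde\z_t-\gamma\bxi_t$. Let $Q=\Av\|\nabla F(\w_t)\|^2$. We have
\[
2\ip{\nabla F(\tilde\z_t)}{\nabla F(\w_t)}\ge\|\nabla F(\w_t)\|^2-L^2\|\tilde\z_t-\w_t\|^2,
\]
and $\bxi_t$ has conditional variance at most $\bar\sigma^2/p$. As $L\gamma\le1/2$, the descent inequality gives
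\[
Q\le\frac{4\Delta}{\gamma T}+\frac{2L\gamma\bar\sigma^2}p+2L^2\eta^2\,\Av\|\uu_{t,k}+K\g_{t-1,k}\|^2 .
\]
By Lemma~\ref{lem:basic} and $M\le Q+\chi^2$, the last average is at most
\[
2U+4H^2\Gamma\le20H^2\tau\bar\sigma^2+52\tau^2S\le H^2\big(20\tau\bar\sigma^2+52\tau^2(Q+\chi^2)\big).
\]
The coefficient of $Q$ on the right is then $104L^2\gamma^2\tau^2<1/30$. Rearranging proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:rand}}
Random masks satisfy \eqref{eq:mask}, so Lemma~\ref{lem:basic} and \eqref{eq:sizes}--\eqref{eq:sig} hold. Let $a_{t,k}=\E\ip{\bnu_t}{\hat\n_{t,k}}$. Then $a_{0,k}=0$, and the independence of the mask gives
\[
a_{t,k}=\beta\E\ip{\bnu_t}{\n_{t-1,k}}=\beta(1-\delta)a_{t-1,k}+\beta\E\ip{\bpsi_t}{\n_{t-1,k}} .
\]
Hence $|\Av\ip{\bnu_t}{\hat\n_{t,k}}|\le H\,\Av[\|\bpsi_t\|\|\n_{t-1,k}\|]\le2HL\eta\Gamma$. With \eqref{eq:sig}, this gives $\Av\ip{\bnu_t}{\hat\x_{t,k}}\ge-HR-4HL\eta\Gamma$. So \eqref{eq:noise} holds without its first term, and the rest of the proof of Theorem~\ref{thm:upper} is unchanged. \qed

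\section{Proofs of the Lower Bounds}
The hard problem has frequent small negative gradient entries and rare large positive ones, which we call spikes. The small entries wait for their turn and collect momentum. The spikes are sent early and lose theirs.

\subsection{The construction}\label{app:con}
Let $d=Nq$ with $N\ge2$ and $q\ge2000b$. Put $V(i)=\sum_{l=1}^ih(l)$ and $W=V(N)/N$. The sequence $h$ is increasing and concave, with $h(0)=0$. Since $1-\beta^i\ge1-e^{-i/H}$, it satisfies $\frac12\min\{i,H\}\le h(i)\le\min\{i,H\}$. Consequently,
\begin{align}\label{eq:W}
\tfrac14\min\{H,N\}\le W\le\min\{H,N\},\qquad W\ge1+\tfrac\beta2,\qquad V(3N)\le9NW .
\end{align}
The first bound uses $h(i)\ge ih(N)/N$ for $i\le N$, and the last uses $h(i)\le3h(\lceil i/3\rceil)$. The middle bound implies $W-1\ge\beta W/3$.

We call coordinate $1$ \emph{special} and the other $d'=d-1$ coordinates \emph{ordinary}. For a scale $\alpha>0$, define
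\begin{gather*}
\ell=b\Big\lfloor\frac q{2000b}\Big\rfloor,\qquad\lambda=\min\Big\{1,\frac{W-1}2\Big\},\qquad D=\max\Big\{1,\Big\lfloor\frac W4\Big\rfloor\Big\},\qquad a=\frac{(1+\lambda)\alpha d'}\ell,\\
\Lambda=27\alpha NW,\qquad\Theta=aD^2,\qquad P=\lambda(W-1)\alpha^2d' .
\end{gather*}
Then $q/4000\le\ell\le q/2000$, $\lambda\ge\beta/4$, $W/8\le D\le W$ and $1999\alpha N\le a\le8000\alpha N$. Also $h(\lceil D/2\rceil)\ge D/4\ge W/32$. Hence
\begin{align}\label{eq:par}
\Theta\ge a\,h(\lceil D/2\rceil)>2\Lambda,\qquad(1+\lambda)D\le\frac{W+1}2 .
\end{align}
For the second inequality, use $\lambda\le(W-1)/2$ if $D=1$, and $D\le W/4$ otherwise.

Let $A=\sqrt P/4$ if this number is at least $2\Theta$, and let $A=0$ otherwise. Since $\Theta\le8000\alpha N^3$, the first case occurs whenever $q$ exceeds a threshold depending only on $\beta$ and $N$. Let $\cc=(A,\lambda\alpha,\dots,\lambda\alpha)$, so that $\|\cc\|^2\le P$. Let $\phi$ be the Huber function with $\phi(0)=0$ whose derivative is $Lx/\|\cc\|^2$ clipped to $[-1,1]$.

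The data set consists of all tuples $\zeta=(j_1,\dots,j_{\ell/b})$ of ordinary coordinates, and
\[
f(\w;\zeta)=\phi(\ip\cc\w)+ab\sum_{i=1}^{\ell/b}w^{(j_i)}-(1+\lambda)\alpha\sum_{j=2}^dw^{(j)} .
\]
Each loss is convex, $L$-smooth and Lipschitz. The linear terms have mean zero, so $F(\w)=\phi(\ip\cc\w)$ and $\min F=0$. Each gradient coordinate has variance at most $a^2b\ell/d'\le16000bN\alpha^2$. Thus the even noise profile is valid whenever
\begin{align}\label{eq:alpha}
\alpha^2d\le\frac{\delta\sigma^2}{16000\,b}.
\end{align}

\begin{lemma}\label{lem:up}
On this problem, for every non-increasing, non-negative $\{\eta_t\}$ and every outcome of the sampling,
\[
\ip\cc{\w_t}\ge\ip\cc{\w_0}+\frac P8\sum_{s<t}\eta_s-\frac{83NP\eta_0}\beta\qquad\text{for all }t .
\]
\end{lemma}

\begin{proof}
Fix a worker and drop its index. Each mini-batch places exactly $\ell$ spikes on ordinary coordinates. If coordinate $j$ receives $y_t^{(j)}$ of them in iteration $t$, then
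\[
\xi_t^{(j)}=ay_t^{(j)}-\alpha_t,\qquad\alpha_t=\alpha\big(1+\lambda-\lambda\phi'(\ip\cc{\w_t})\big)\in[\alpha,3\alpha].
\]
The special coordinate has $|\xi_t^{(1)}|\le A$.

The \emph{age} of a coordinate at time $t$ is $t-t_0$, where $t_0<t$ is the last earlier time at which it was sent, and $t_0=-1$ if there is none. A spike that arrived at time $t'\le t$ is \emph{pending} at time $t$ if its coordinate was not sent at times $t',\dots,t-1$. An ordinary coordinate is \emph{loaded} if it has a pending spike, and \emph{clean} otherwise. For an ordinary coordinate $j$ of age $i$, unrolling Algorithm~\ref{alg} gives
\begin{align}\label{eq:unroll}
v_t^{(j)}=a\sum h(t-t'+1)-\sum_{l=1}^ih(l)\alpha_{t-l+1},\qquad\hat g_t^{(j)}=a\sum\beta^{t-t'}-\sum_{l=1}^i\beta^{l-1}\alpha_{t-l+1},
\end{align}
where the unlabelled sums run over its pending spikes. Among clean coordinates, $|v_t^{(j)}|$ is therefore a strictly increasing function of the age.

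\emph{Step 1: waiting times.} We prove by induction that at every time $t$:
\begin{itemize}
\item[(i)] every pending spike arrived at one of the times $t-D+1,\dots,t$;
\item[(ii)] every clean coordinate has age at most $2N$.
\end{itemize}
Both claims are trivial at $t=0$. Assume that they hold at all times before $t$. This has two consequences for those times.

First, every ordinary coordinate has age at most $2N+D\le3N$. So the subtracted sum in $v^{(j)}$ is at most $3\alpha V(3N)\le\Lambda$.

Second, in any $n\ge D/2$ consecutive iterations, clean coordinates are sent at least $qn/2$ times. Indeed, each sending of a loaded coordinate uses up a different spike. By (i), at most $\ell(n+D)\le3\ell n$ spikes are available. The special coordinate is sent at most $n$ times, and $q-1-3\ell\ge q/2$.

Suppose that (i) fails at $t$. Then a spike arrived on some coordinate $j$ at time $t-D$, and $j$ was not sent at times $t-D,\dots,t-1$. At each of the last $D-\lceil D/2\rceil+1\ge D/2$ of these times, $v^{(j)}\ge ah(\lceil D/2\rceil)-\Lambda>\Lambda$. So $j$ outranks every clean coordinate, and no clean coordinate is sent at those times. This contradicts the second consequence.

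Suppose that (ii) fails at $t$. Then some coordinate $j$ was clean and not sent at times $t-2N,\dots,t-1$. A clean coordinate sent in this window must be at least as old as $j$, and afterwards it is strictly younger than $j$. Hence no coordinate is sent twice as a clean coordinate in the window. But there are at least $qN>d'$ such sendings, a contradiction.

\emph{Step 2: the special coordinate.} By (i), at most $\ell D$ spikes are pending. So the positive parts of the ordinary entries of $\vv_t$ sum to at most $\ell D\cdot aD=\ell\Theta$. The negative ordinary entries are at least $-\Lambda>-\Theta$. Thus at most $\ell<q$ ordinary entries exceed $\Theta$ in magnitude, and coordinate $1$ is sent whenever $|v_t^{(1)}|>\Theta$. It follows that $|u_t^{(1)}|\le\Theta$ for all $t$. Since $g_t^{(1)}$ equals either $0$ or $u_{t+1}^{(1)}-u_t^{(1)}$, we get $|\hat g_t^{(1)}|\le A+2\Theta$. For either choice of $A$,
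\[
A|\hat g_t^{(1)}|\le2A^2\le P/8,\qquad A|u_t^{(1)}|\le P .
\]

\emph{Step 3: the ordinary coordinates.} Let $i_j$ be the age of $j$ at time $t$. By \eqref{eq:unroll} and \eqref{eq:par},
\[
\sum_{j\ge2}\hat g_t^{(j)}\le a\ell D-\alpha\sum_{j\ge2}h(i_j)\le\frac{\alpha d'(W-1)}2-\alpha\sum_{j\ge2}\big(h(i_j)-1\big).
\]
With Step 2, this gives $\ip\cc{\hat\g_t}\le5P/8$ for all $t$. Now let $t\ge N-1$. For each $i<N$, at most $q$ coordinates have age $i$, because all of them were sent at time $t-i$. Since $h$ is increasing and there are $Nq-1$ ordinary coordinates,
\[
\sum_{j\ge2}\big(h(i_j)-1\big)\ge(q-1)\sum_{i=1}^N\big(h(i)-1\big)=(q-1)N(W-1)\ge\frac34d'(W-1).
\]
Hence $\ip\cc{\hat\g_t}\le P/8-P/4=-P/8$ for $t\ge N-1$.

\emph{Step 4: summation.} We have $\sum_{s<t}\m_s\odot\vv_s=\sum_{s<t}\hat\g_s-\uu_t$. Also $-\ip\cc{\uu_t}\le P+\lambda\alpha d'\Lambda\le P+81NP/\beta$. So every partial sum $B_t=\sum_{s<t}(\ip\cc{\m_s\odot\vv_s}+P/8)$ is at most $83NP/\beta$. Summation by parts gives, for $t\ge1$,
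\[
\sum_{s<t}\eta_s\Big(\ip\cc{\m_s\odot\vv_s}+\frac P8\Big)=\eta_{t-1}B_t+\sum_{s=1}^{t-1}(\eta_{s-1}-\eta_s)B_s\le\frac{83NP\eta_0}\beta .
\]
Averaging over the workers proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:div}}
Choose $\alpha$ with equality in \eqref{eq:alpha}. By Lemma~\ref{lem:up}, $\ip\cc{\w_t}\to\infty$. Hence $F(\w_t)\to\infty$, and $\nabla F(\w_t)=\cc$ for all large $t$. We always have $\|\cc\|^2\ge\lambda^2\alpha^2d'\ge\beta^2\alpha^2d/32$. When $A>0$, we also have $\|\cc\|^2\ge P/16\ge\beta^2W\alpha^2d/384$. Together with \eqref{eq:W}, these are the two claimed bounds. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}
\emph{Upper bound.} Here $\tau=N\ge H$. The choice $\eta=0$ gives $\mathcal E\le2L\Delta$, which suffices if $T<N$. If $T\ge N$, Theorem~\ref{thm:upper} with $\eta=1/(56HNL)$ also gives $\mathcal E\le224HL\Delta/(\delta T)+49H\delta\sigma^2/b$.

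\emph{Lower bound for $\eta\ge4/(LNW)$.} We build a noiseless function whose gradient is the same at all iterates, a device also used by \citet{drori}. Let $G=\sqrt{L\Delta/(2d)}$ and $\w_0=\mathbf 0$. If all gradients equal $G\one$, then all workers send the $N$ consecutive blocks of $q$ coordinates in cyclic order. A coordinate $j$ in the $i$th block then stays in the set
\[
X_j=\{0\}\cup\{-\eta G(V(i)+lNW):\ l=0,1,2,\dots\}.
\]
Let $F(\w)=\sum_j\phi_j(w^{(j)})$, where $\phi_j(0)=0$ and $\phi_j'(x)=G-L\,\mathrm{dist}(x,X_j\cup[0,\infty))$. This function is $L$-smooth, and by induction $\nabla F(\w_t)=G\one$ for all $t$.

On a gap of $X_j$ of length $s$, the integral of $\phi_j'$ is $Gs-Ls^2/4$, and the integral of its positive part is at most $G^2/L$. Every gap except the first has length $\eta GNW\ge4G/L$, so its integral is non-positive. An interval $[x,0]$ consists of such gaps and at most two other pieces, each inside one gap. Hence $\phi_j\ge-2G^2/L$, and $F(\w_0)-\inf F\le\Delta$. For this problem, $\|\nabla F(\w_t)\|^2=L\Delta/2$ for all $t$.

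\emph{Lower bound for $\eta<4/(LNW)$.} We use two problems. The first is noiseless. Let $G^2=\Delta/(\eta T+1/L)$. Let $F$ be the Huber function of $w^{(1)}$ with minimum $0$ whose derivative is $Lw^{(1)}$ clipped to $[-G,G]$. Start at $w_0^{(1)}=\Delta/G$, so that $F(\w_0)\le\Delta$. The first coordinate is sent in every iteration, so $w_t^{(1)}=\Delta/G-\eta Gt\ge G/L$ for $t\le T$. For these $t$,
\[
\|\nabla F(\w_t)\|^2=G^2\ge\frac12\min\Big\{L\Delta,\frac{WL\Delta}{4\delta T}\Big\}.
\]

The second problem is that of Section~\ref{app:con}, with $q$ so large that $A>0$. Take the largest $\alpha$ satisfying both \eqref{eq:alpha} and $P\le L\Delta/665$. Choose $\w_0$ with $\ip\cc{\w_0}=665P/L$, so that $F(\w_0)\le\Delta$. Since $\beta\ge1/2$ and $\eta N<4/L$, Lemma~\ref{lem:up} gives $\ip\cc{\w_t}\ge P/L\ge\|\cc\|^2/L$ for all $t$. Using $P\ge\beta^2W\alpha^2d/24$, we conclude that
\[
\|\nabla F(\w_t)\|^2=\|\cc\|^2\ge\frac P{16}\ge c\,\min\Big\{L\Delta,\frac{W\delta\sigma^2}b\Big\}
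\]
for all $t$, with an absolute constant $c>0$. By \eqref{eq:W}, the larger of the two bounds is at least $c_0\mathcal R$. \qed

\end{document}
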